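# Cross-World Prediction Intervals for Individual Treatment Effects with Finite-Sample Coverage and Rate-Optimal Length

Claude

*Autonomous unpublished manuscript*

## Abstract

A lower bound on the correlation $\rho(x)=\operatorname{cor}(Y(1),Y(0)\mid X=x)$ can greatly shorten prediction intervals for individual treatment effects (ITE). Bodik, Huang and Yu (2025) introduced $CW(\rho)$ intervals for this purpose. They stated a finite-sample guarantee under Gaussianity, a coverage–variance relation and a pointwise bias condition. We compute the exact worst-case coverage of their calibration, which shows that this guarantee fails for every $\rho>0$.

We then calibrate the same intervals differently. In the Gaussian model with known propensity score, the new intervals have coverage at least $1-\alpha$ at every sample size $n$, for arbitrary variance functions and variance estimates. The only requirement on the fitted means is a bound $\varepsilon^2$ on the average variance of their standardized bias within $M$ strata of known probability. For discrete covariates this is no restriction. With exact fits and $\rho\in[0,1]$, the length exceeds the oracle length by order $\eta/\sqrt{1-\rho+\eta}$, where $\eta=n^{-1/2}+\sqrt M/n+\varepsilon^2$. No valid procedure does better. A variant with a slower rate allows arbitrary marginal distributions and copulas.

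## 1. Introduction

A treatment that helps on average may still harm a particular patient. For a new unit with covariates $X$, one therefore wants a short set $C(X)$ for the effect $\Delta=Y(1)-Y(0)$ such that
$$\mathbb P\big(\Delta\in C(X)\big)\ge 1-\alpha. \tag{1}$$
No unit reveals both potential outcomes, so information about their dependence must come from outside the data. We use the following form of it, due to Bodik, Huang and Yu (2025), henceforth BHY.

**Definition 1 (Cross-world assumption).** The cross-world assumption holds at level $\tilde\rho$ if $\rho(x)\ge\tilde\rho$ for all $x$.

Put $D_\rho(a,b)=\sqrt{a^2+b^2-2\rho ab}$. Given intervals $[\hat\mu_t-l_t,\hat\mu_t+u_t]$ for $Y(t)$, $t=0,1$, and $\hat\tau=\hat\mu_1-\hat\mu_0$, BHY define
$$CW(\tilde\rho)=\big[\hat\tau-D_{\tilde\rho}(l_1,u_0),\ \hat\tau+D_{\tilde\rho}(l_0,u_1)\big].$$
Their Theorem 1 shows that this interval is shortest when the outcomes are Gaussian and all inputs are exact. Their Theorem 2 asserts finite-sample validity for estimated inputs under the three conditions named in the abstract. We ask whether one procedure can have both properties, and what it must know about the fits.

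**Our contributions** are the following.

- We find the exact worst-case coverage of $CW(\rho)$ when each arm is calibrated separately (Theorem 1). This corrects BHY's Theorem 2.
- We give a calibration that satisfies (1) with no coverage–variance condition and no pointwise bias condition. Its excess length is of second order in the errors of the fits (Theorem 3, the main result).
- We prove a matching lower bound for all prediction sets, uniformly in $n$, $M$, $\varepsilon$ and $\rho\in[0,1]$ (Theorem 4). It also shows that some information on the bias is necessary.
- We remove Gaussianity at the price of a slower rate (Theorem 5).

Section 2 describes the setting, Section 3 the construction, and Section 4 its guarantees. Section 5 gives numerical values, including the size of our constants, which are large. All proofs are in the Appendix.

## 2. Cross-World Assumption

### 2.1 Notation and preliminaries

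Units $(X,T,Y(0),Y(1))$ are i.i.d., with $(Y(0),Y(1))\perp\!\!\!\perp T\mid X$, and we observe $(X,T,Y)$ with $Y=Y(T)$. The propensities $\pi_t(x)=\mathbb P(T=t\mid X=x)\ge\underline\pi>0$ are known. Let $\mu_t(x)$ and $\sigma_t(x)>0$ be the conditional mean and standard deviation of $Y(t)$, and let $\tau=\mu_1-\mu_0$. *Gaussianity* means that $(Y(0),Y(1))\mid X=x$ is bivariate normal for every $x$. All functions are assumed measurable, and none is assumed smooth.

The fits $\hat\mu_t$ and $\hat\sigma_t>0$ come from separate training data and are treated as fixed. We have $n\ge2$ calibration units and an independent test unit. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and
$$g=2\Phi-1,\qquad z=\Phi^{-1}(1-\alpha/2),\qquad y_+=\max(y,0).$$
For $\tilde\rho\in[-1,1)$ put
$$\omega=\frac1{1-\tilde\rho_+},\qquad \hat D=D_{\tilde\rho}(\hat\sigma_0,\hat\sigma_1),\qquad D=D_{\tilde\rho}(\sigma_0,\sigma_1).$$
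The *oracle interval* is $\tau(x)\pm zD(x)$. The case $\rho=1$ will be handled by taking $\tilde\rho$ slightly below 1.

Let $\nu_t=(\mu_t-\hat\mu_t)/\sigma_t$ and $r_t=\sigma_t/\hat\sigma_t$. We measure the errors of the fits on bounded scales:
$$\kappa_t=g(\nu_t),\qquad \theta_t=1-e^{(1-r_t^2)/2},\qquad Q=\sum_{t=0}^1\mathbb E\big[\theta_t(X)^2+3\kappa_t(X)^2\big].$$
Since $|\kappa_t|\le|\nu_t|$ and $|\theta_t|\le|r_t-1|$, the quantity $Q$ is at most a sum of mean squared errors. It is unknown to the user.

### 2.2 Connection with existing literature

Lei and Candès (2021) obtain (1) by a union bound, which does not use $\rho$. Kivaranovic et al. (2020) give shorter, asymptotically valid intervals for Gaussian errors with equal variances and nonnegative correlation. Tao, Zhou and Yang (2026) show that ignorability and overlap alone, with an unknown propensity score, force infinite expected length. They also give asymptotically valid intervals when the two errors are independent of each other and of $X$.

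The closest result is in a later revision of BHY, which treats elliptical laws. It proves asymptotic conditional coverage, and finite-sample conditional coverage at level $1-\alpha$ minus two error terms that depend on the unknown accuracy of the fits. Our guarantee is marginal and has no error term.

Several of our tools are borrowed. Estimating the squared error of a fit to obtain an honest set follows Robins and van der Vaart (2006). The use of repeated covariate values, and the threshold $M\asymp n^2$, come from the work of Lee and Barber (2021) on conditional means. Dividing by the Gaussian characteristic function is standard in deconvolution (Stefanski and Carroll, 1990). Our lower bound hides a latent variable in a continuous covariate, as in Barber (2020) and Tao et al. (2026), and uses the second-moment method for mixtures (Ingster and Suslina, 2003).

### 2.3 Available information about the bias

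Fix strata $S=S(X)\in\{1,\dots,M\}$ with known probabilities $p_j>0$.

**Definition 2 (Bias budget).** The fits have bias budget $\varepsilon\in[0,1]$ if
$$\mathbb E\,\operatorname{Var}\big(\kappa_t(X)\mid S\big)\le\varepsilon^2,\qquad t=0,1.$$

Only variation within strata is restricted, so the bias itself may be large. Here are three examples.

1. **Discrete covariates.** If each stratum is a single covariate value, then $\varepsilon=0$ for all fits.
2. **A mean squared error bound.** If $\mathbb E\nu_t^2\le\varepsilon^2$, take $M=1$. Nothing about the law of $X$ is then needed.
3. **Smoothness.** If $X$ is uniform on $[0,1]^d$ and $\nu_t$ is Hölder with known exponent $\beta\le1$ and known constant, then $M$ equal cubes give $\varepsilon^2=O(M^{-2\beta/d})$.

## 3. Constructing Prediction Intervals for ITE

### 3.1 What separate calibration of the arms can guarantee

BHY state their guarantee for the upper limit $U=\hat\tau+D_{\tilde\rho}(l_0,u_1)$. With $e_0=\hat\mu_0-\mu_0$ and $e_1=\mu_1-\hat\mu_1$, their bias condition is
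$$e_0+e_1\le D_{\tilde\rho}(l_0,u_1)-D_\rho(l_0-e_0,u_1-e_1)\quad\text{for all }x. \tag{2}$$
Exact means satisfy both (2) and Definition 2. In general neither condition implies the other. Define
$$f_\rho(p)=\Phi\Big(\sqrt{1-\rho_+^2}\;\Phi^{-1}(p)\Big),\qquad 0<p\le 1/2.$$

**Theorem 1 (Exact worst-case coverage).** *Assume Gaussianity, $\rho(x)\equiv\rho\in[-1,1]$, $\tilde\rho\le\rho$ and (2).*

*(a) Suppose $\mathbb P(Y(0)<\hat\mu_0-l_0)\le\alpha_0$ and $\mathbb P(Y(1)>\hat\mu_1+u_1)\le\alpha_1$, where $\alpha_t>0$ and $\alpha_0+\alpha_1<1/2$. Then $\mathbb P(\Delta>U(X))\le f_\rho(\alpha_0+\alpha_1)$.*

*(b) If both error probabilities are at most $\alpha<1/2$ conditionally on every $X=x$, then $\mathbb P(\Delta>U(X))\le f_\rho(\alpha)$.*

*Neither bound can be lowered, even with exact means and $\tilde\rho=\rho$.*

For $\alpha=0.1$, the hypotheses of (b) imply all those of BHY's Theorem 2. Since $f_\rho(\alpha)>\alpha$ when $\rho>0$, that theorem fails for every positive correlation.

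For $\rho<1$, part (a) gives the sharp repair: choose $\alpha_0=\alpha_1$ with $f_\rho(2\alpha_0)=\alpha$. This inflates the width by a factor above $(1-\rho_+^2)^{-1/2}$ even for perfect fits. To approach the oracle we need more information than the two coverage rates.

### 3.2 Calibrated $CW(\rho)$ intervals

Taking $l_t=u_t=q\hat\sigma_t$ turns $CW(\tilde\rho)$ into $\hat\tau\pm q\hat D$. We choose $q$ using the residuals $R(t)=(Y(t)-\hat\mu_t(X))/\hat\sigma_t(X)$ and two bounded scores,
$$\psi_1(y)=1-\sqrt e\cos y,\qquad \psi_2(y)=1-2\sqrt e\cos y+e\cos(\sqrt2\,y).$$
When the mean is exact, $\psi_1(R(t))$ and $\psi_2(R(t))$ have conditional expectations $\theta_t(X)$ and $\theta_t(X)^2$. A single observation thus gives an unbiased estimate of the *squared* scale error at its own covariate value. This is why the variance estimates need no assumption.

For calibration unit $i$, let $R_i$ be the observed residual, $S_i=S(X_i)$ and $w_i=1/\pi_{T_i}(X_i)$. Define
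$$\hat L=\frac1n\sum_i w_i\lambda_{T_i}(X_i)\psi_1(R_i),\qquad\text{where}\quad \lambda_t=\frac{\hat\sigma_t^2-\tilde\rho\hat\sigma_0\hat\sigma_1}{\hat D^2},$$
$$\hat B=\frac1{n(n-1)}\sum_{i\ne j}\frac{\mathbf 1\{S_i=S_j,\ T_i=T_j\}}{p_{S_i}}\,w_iw_j\operatorname{sgn}(R_i)\operatorname{sgn}(R_j), \tag{3}$$
$$\hat Q=\frac1n\sum_i w_i\psi_2(R_i)+9(\hat B+2\varepsilon^2).$$
Also put
$$K(q)=2+\frac{5\omega}{q^2},\qquad \delta=\frac{n^{-1/2}+\sqrt M/n}{\underline\pi},\qquad s_n=18K(z/2)\,\delta.$$

**Definition 3 ($CW^{\rm cal}(\tilde\rho)$ intervals).** Let $\hat q$ be the smallest $q\ge z/2$ such that
$$2\Phi(-q)+2q\varphi(q)\hat L+K(q)\hat Q_+\le\alpha-s_n. \tag{4}$$
Set $\hat q=\infty$ if there is no such $q$ or if $s_n\ge\alpha$. The interval is $C(x)=\hat\tau(x)\pm\hat q\hat D(x)$.

The left side of (4) estimates the following bound.

**Theorem 2 (Second-order coverage inequality).** *Assume Gaussianity and the cross-world assumption at level $\tilde\rho<1$. Let $L=\mathbb E\hat L$. For all fits and all $q>0$,*
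$$H(q):=\mathbb P\big(|\Delta-\hat\tau(X)|>q\hat D(X)\big)\le2\Phi(-q)+2q\varphi(q)L+K(q)Q.$$

## 4. Theoretical guarantees

Throughout, $\eta=n^{-1/2}+\sqrt M/n+\varepsilon^2$.

**Theorem 3 (Gaussian case).** *Assume Gaussianity, the cross-world assumption at level $\tilde\rho<1$, and bias budget $\varepsilon$. Let $\alpha\in(0,1)$.*

*(a) **Coverage.** For every $n\ge2$, the $CW^{\rm cal}(\tilde\rho)$ interval satisfies (1).*

*(b) **Length.** There are $c,C>0$, depending only on $\alpha$ and $\underline\pi$, with the following property. If $\omega\eta\le c$, then outside an event of probability at most $C(Q+\eta)^2$,*
$$\hat q\le \mathbb E\bigg[\frac{zD(X)}{\hat D(X)}\bigg]+\zeta,\qquad\text{where }\zeta\ge0\text{ and }(\mathbb E\zeta^2)^{1/2}\le C\omega(Q+\eta).$$

*(c) **Oracle property.** Fix $\alpha$ and $\underline\pi$. Along any sequence of problems with $\omega(Q+\eta)\to0$, the ratio of the length of $C(X)$ to the oracle length tends to 1 in probability.*

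Part (b) compares our half-length with the average oracle half-length, both in units of $\hat D(X)$. The errors of the fits enter the excess only through their squares.

For discrete covariates, (a) holds with no condition on the fits. For fixed $\tilde\rho$, (c) then needs only $Q\to0$ and $M=o(n^2)$. In the Hölder example, the best choice of $M$ gives $\eta=O(n^{-1/2}+n^{-4\beta/(4\beta+d)})$.

### 4.1 The excess length is optimal

Let $X$ be uniform on $[0,1)$, let the strata be $M$ equal intervals, and take $\pi_t\equiv1/2$, $\hat\mu_t\equiv0$ and $\hat\sigma_t\equiv1$. Let $\mathcal P$ be the class of laws with this design that satisfy Gaussianity, $\rho(x)\equiv\rho$ and bias budget $\varepsilon$. A procedure is *valid* if it satisfies (1) under every law in $\mathcal P$. It may be randomized and may return arbitrary measurable sets.

Let $P^*\in\mathcal P$ be the law under which the fits are exact, and put $D_*=\sqrt{2(1-\rho)}$. With $|\cdot|$ denoting Lebesgue measure, define the average half-length and its excess over the oracle by
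$$W=\frac12\int_0^1|C(x)|\,dx,\qquad \mathcal E=\Big(\mathbb E^*\big[\min\{1,(W-zD_*)_+\}^2\big]\Big)^{1/2}.$$

**Theorem 4 (Optimal excess length).** *Let $\bar\eta=\min(\eta,1)$. There are $c,C>0$, depending only on $\alpha$, such that for all $n\ge2$, $M\ge1$, $\varepsilon\in[0,1]$ and $\rho\in[0,1]$,*
$$\frac{c\,\bar\eta}{\sqrt{1-\rho+\bar\eta}}\ \le\ \inf_{\text{valid procedures}}\mathcal E\ \le\ \frac{C\,\bar\eta}{\sqrt{1-\rho+\bar\eta}}.$$
*The upper bound is attained by $CW^{\rm cal}(\tilde\rho)$ with $\tilde\rho=\min(\rho,1-C_0\eta)_+$ for a constant $C_0=C_0(\alpha)$. Moreover, if $\varepsilon=1$, every valid procedure has $\mathbb E^*W\ge2z$.*

The value $2z$ is the oracle half-length for $\rho=-1$. So with a continuous covariate and no information on the bias, even $\rho=1$ does not allow intervals shorter than that.

At $\rho=1$, $M=1$ and $\varepsilon=0$, the oracle interval is a point, but the best valid length has order $n^{-1/4}$. The proof shows that this remains true when both means are known. The obstacle is a small difference between $\sigma_0(x)$ and $\sigma_1(x)$ whose sign changes with $x$.

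### 4.2 When the outcomes are not Gaussian

Let $\mathscr C$ be any given set of copulas, for example the Gaussian or Student copulas with correlation parameter at least $\tilde\rho$. Suppose that, given $X=x$, we can write $Y(t)=F_t^{-1}(V_t\mid x)$ with the law of $(V_0,V_1)$ in $\mathscr C$. The marginals $F_t$ are arbitrary.

Set $F^{-1}(v)=-\infty$ for $v\le0$ and $F^{-1}(v)=\infty$ for $v\ge1$. For $a\in(0,1)$ and $h\ge0$, let $U_F(x;a,h)$ be the supremum over $\mathscr C$ of the $(1-a)$-quantile of
$$F_1^{-1}(V_1+h\mid x)-F_0^{-1}(V_0-h\mid x).$$
Set $U_F=\infty$ for $a\le0$. The oracle upper limit is $U_F(x;\alpha,0)$. Lower limits are treated symmetrically.

Take continuous, strictly increasing fitted distribution functions $\hat F_t(\cdot\mid x)$, and put
$$\chi_t(x,u)=\mathbb P\big(\hat F_t(Y(t)\mid x)\le u\mid X=x\big)-u,\qquad Q^\circ=\sum_t\int_0^1\mathbb E\chi_t(X,u)^2\,du.$$
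Define $\hat B^\circ$ by replacing $\operatorname{sgn}(R_i)$ in (3) with $\mathbf 1\{\hat F_{T_i}(Y_i\mid X_i)\le u\}-u$ and integrating over $u\in(0,1)$.

**Theorem 5 (Arbitrary marginals and copulas).** *Suppose $\int_0^1\mathbb E\operatorname{Var}(\chi_t(X,u)\mid S)\,du\le\varepsilon^2$ for $t=0,1$. Fix $h>0$ and let $\hat\alpha=\alpha-3h^{-3}(\hat B^\circ_++2\varepsilon^2+2\delta)$. Then*
$$\mathbb P\big(\Delta\le U_{\hat F}(X;\hat\alpha,h)\big)\ge1-\alpha.$$
*Moreover, $\mathbb E(\alpha-\hat\alpha)\le3h^{-3}(Q^\circ+2\varepsilon^2+4\delta)$, and $U_{\hat F}(x;\hat\alpha,h)\le U_F(x;\hat\alpha,2h)$ for all $x$ outside a set of probability at most $3Q^\circ/h^3$.*

If $h\to0$ and $Q^\circ+\eta=o(h^3)$, our limit is thus bounded, with probability tending to 1, by an oracle limit whose level and ranks are perturbed by vanishing amounts. For discrete covariates the hypothesis holds with $\varepsilon=0$. In that case, under the copula form of the cross-world assumption, none of BHY's three conditions is needed.

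## 5. Numerical illustration

The values below come from closed forms. We report no simulations.

For a concrete failure of separate calibration, take no covariates, exact means, $\rho=0.8$, $(\sigma_0,\sigma_1)=(0.1,1)$ and $(l_0,u_1)=(1.04,1.3)$. The two arms have coverage $\Phi(10.4)$ and $\Phi(1.3)$, both above $0.9$. Yet $D_\rho(l_0,u_1)=0.78$ and $\operatorname{Var}\Delta=0.85$, so the ITE coverage is $\Phi(0.78/\sqrt{0.85})\approx0.80$.

Theorem 1 gives the following worst-case ITE coverage when each arm has 90% coverage.

| Coverage in each arm | $\rho\le0$ | $\rho=0.5$ | $\rho=0.8$ | $\rho=1$ |
|---|---|---|---|---|
| Marginal | 0.80 | 0.77 | 0.69 | 0.50 |
| Conditional | 0.90 | 0.87 | 0.78 | 0.50 |

The constants in Definition 3 were chosen for ease of proof. For $\alpha=0.1$, $\tilde\rho=\underline\pi=1/2$ and $M=1$, the condition $s_n<\alpha$ requires $n$ of about $4\times10^7$. Theorems 3 and 4 therefore settle what is attainable and at what rate, but they do not yet give a method for trials of ordinary size. Under (2), the repair from Theorem 1 has no such sample-size requirement.

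## 6. Conclusion and Future Research

In the Gaussian cross-world model, finite-sample coverage is compatible with asymptotically oracle length. Errors in the fitted variances can be accounted for from the data, as can the average bias in each stratum. Bias that varies within strata must be bounded by assumption, and Theorem 4 gives its cost up to constants.

The most useful next step is to reduce the constants, for example by optimizing the scores $\psi_1$ and $\psi_2$. The optimal rate in the setting of Theorem 5 remains open.

## Appendix: Proofs

Below, $Z$ is standard normal and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. We often use $\mathbb E(\xi-\mathbb E\xi)_+=\mathbb E(\mathbb E\xi-\xi)_+\le\operatorname{sd}(\xi)/2$.

### A.1 Proof of Theorem 1

**Upper bounds.** Fix $x$, and put $l=l_0-e_0$, $u=u_1-e_1$ and $k=\sqrt{1-\rho_+^2}$. By (2), $U\ge\tau+D_\rho(l,u)$. In particular, the conditional ITE error probability is at most $1/2$. The conditional error probabilities of the two arms are $\beta_0=\Phi(-l/\sigma_0)$ and $\beta_1=\Phi(-u/\sigma_1)$.

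Suppose $l,u\ge0$. We claim that
$$D_\rho(l,u)\ge kD_\rho(l',u')\quad\text{for all }(l',u')\in[0,l]\times[0,u].$$
For $\rho\le0$ this is monotonicity. For $\rho>0$, the convex function $D_\rho$ attains its maximum over the rectangle at a vertex, so that maximum is $\max\{l,u,D_\rho(l,u)\}$. The claim follows from
$$D_\rho(l,u)^2=(l-\rho u)^2+k^2u^2=(u-\rho l)^2+k^2l^2.$$

Apply the claim to $(l',u')=\min(l/\sigma_0,u/\sigma_1)\,(\sigma_0,\sigma_1)$. The conditional ITE error probability is then at most $f_\rho(\max(\beta_0,\beta_1))$. Extend $f_\rho$ by the value $1/2$ for $p>1/2$, so that this bound also holds when $l<0$ or $u<0$. This proves (b).

On $(0,1/2)$, the derivative $f_\rho'(p)=k\exp\{(1-k^2)\Phi^{-1}(p)^2/2\}$ is nonnegative and nonincreasing. So the extended $f_\rho$ is nondecreasing and concave. Jensen's inequality gives $\mathbb Ef_\rho(\beta_0+\beta_1)\le f_\rho(\alpha_0+\alpha_1)$, which proves (a).

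**Sharpness.** Let $p<1/2$ and $b>0$. Take exact means and
$$\sigma_1=1,\qquad u=-\Phi^{-1}(p)+b,\qquad l=\rho_+u+b.$$
Then $\beta_1<p$, and $\beta_0\to0$ as $\sigma_0\downarrow0$. Let $\sigma_0\downarrow0$ and then $b\downarrow0$. Since $D_\rho(\rho_+u,u)=ku$, the ITE error probability tends to $f_\rho(p)$. Taking $p=\alpha$ settles (b).

For (a), take $p=\alpha_0+\alpha_1$ and a binary $X$. Use the configuration above with probability $\alpha_1/p$, and the configuration with the arms exchanged with probability $\alpha_0/p$. For each $b$, both marginal constraints hold once the smaller standard deviation is small enough. ∎

### A.2 Three lemmas

**Lemma A.1.** *Fix $q>0$ and let $p(b,\sigma)=\mathbb P(|b+\sigma Z|>q)$. For all $b\in\mathbb R$, $\mathbf y\in\mathbb R^2$ and unit vectors $\mathbf v\in\mathbb R^2$,*
$$p(b,\sigma)\le 2\Phi(-q)+2q\varphi(q)\,\mathbf v\cdot\mathbf y+\frac{1.2}{q^2}\big(|\mathbf y|^2+b^2\big)\qquad\text{whenever }0\le\sigma\le|\mathbf v+\mathbf y|.$$

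*Proof.* For $a\ge0$ we have
$$2a^3\varphi(a)<1,\qquad 2a^3(a^2-2)\varphi(a)<2.4. \tag{5}$$
The maxima are attained at $a^2=3$ and $a^2=6$, and equal $0.925\ldots$ and $2.335\ldots$.

We first show that $p(b,\sigma)\le p(0,\sigma)+1.2b^2/q^2$. This is immediate if $\sigma=0$ or $b^2/q^2\ge5/6$. Otherwise put $a_\pm=(q\pm b)/\sigma$. Then
$$\partial_b^2p=\sum_\pm\frac{a_\pm^3\varphi(a_\pm)}{(q\pm b)^2}\le\frac12\sum_\pm\frac1{(q\pm b)^2}.$$
As $p$ is even in $b$, integrating twice gives $p(b,\sigma)-p(0,\sigma)\le-\frac12\log(1-b^2/q^2)$. By convexity and $\frac12\log6<1$, we have $-\frac12\log(1-y)\le1.2y$ on $[0,5/6]$, as required.

Next, $p(0,\sigma)\le\Psi(\mathbf v+\mathbf y)$, where $\Psi(\mathbf w)=2\Phi(-q/|\mathbf w|)$ and $\Psi(0)=0$. The function $\Psi$ is smooth, and all its derivatives vanish at the origin. With $a=q/|\mathbf w|$, its Hessian has tangential eigenvalue $2a^3\varphi(a)/q^2$ and radial eigenvalue $2a^3(a^2-2)\varphi(a)/q^2$. Both are at most $2.4/q^2$. Since $\nabla\Psi(\mathbf v)=2q\varphi(q)\mathbf v$, Taylor's theorem finishes the proof. ∎

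**Lemma A.2.** *Let $R\sim N(r\nu,r^2)$ with $r>0$. Put $\kappa=g(\nu)$, $\theta=1-e^{(1-r^2)/2}$ and $\bar r=\min(r,2)$. Then:*

*(a) $(\bar r-1)^2\le2.4\theta^2$, $\ |\bar r-1-\theta|\le2\theta^2$, and $\mathbf 1\{r>2\}\le1.7\theta^2$;*

*(b) $\min(\nu^2,1)\le2.2\kappa^2$ and $\min(\nu^2/4,1)\le1.1\kappa^2$;*

*(c) $0\le\mathbb E\psi_1(R)-\theta\le4\kappa^2$ and $-6\kappa^2\le\mathbb E\psi_2(R)-\theta^2\le8\kappa^2$.*

*Proof.* (a) For $r>2$, all three claims follow from $0.776<\theta<1$. As a function of $r$, $\theta$ is convex on $[0,1]$ and concave on $[1,\infty)$. It satisfies $\theta(1)=0$, $\theta'(1)=1$ and $|\theta''|\le\sqrt e$. Hence on $[0,2]$,
$$|\theta|\ge\min\{|\theta(0)|,\theta(2)\}\,|r-1|=(\sqrt e-1)|r-1|,$$
and $(\sqrt e-1)^{-2}<2.4$. Taylor's theorem then gives $|r-1-\theta|\le\frac{\sqrt e}2(r-1)^2\le2\theta^2$.

(b) Concavity of $g$ on $[0,\infty)$ gives $|\kappa|\ge g(k)\min(|\nu|/k,1)$ for every $k>0$. Use $g(1)>0.68$ and $g(2)>0.954$.

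(c) Put $a=1-\theta$ and $m=r\nu$. The Gaussian characteristic function gives
$$\mathbb E\psi_1(R)=\theta+a(1-\cos m),\qquad \mathbb E\psi_2(R)=\theta^2+2a(1-\cos m)-a^2(1-\cos\sqrt2m).$$
We have $a\le\sqrt e$, $ar^2\le2/\sqrt e$, $a^2r^2\le1$ and $1-\cos y\le\min(2,y^2/2)$. Together with (b), these give
$$a(1-\cos m)\le2\sqrt e\min(1,\nu^2/4)\le4\kappa^2,\qquad a^2(1-\cos\sqrt2m)\le2e\min(1,\nu^2/4)\le6\kappa^2.\qquad∎$$

**Lemma A.3.** *Replace $\operatorname{sgn}(R_i)$ in (3) by $\xi_i=\xi(X_i,T_i,Y_i)$, where $|\xi|\le1$, and let $b_t(x)=\mathbb E[\xi\mid X=x,T=t]$. The resulting statistic has mean $\sum_t\mathbb E\big[\mathbb E(b_t(X)\mid S)^2\big]$ and standard deviation at most $3\delta$.*

*Proof.* Let $\bar b_{tj}=\mathbb E[b_t(X)\mid S=j]$. Then $\mathbb E[w_i\xi_i\mathbf 1\{S_i=j,T_i=t\}]=p_j\bar b_{tj}$, which gives the mean.

Let $k_{12}$ be the summand of (3) for the pair $(1,2)$. Its conditional expectation given unit 1 is $w_1\xi_1\bar b_{T_1S_1}$, which is at most $1/\underline\pi$ in absolute value. Also,
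$$\mathbb Ek_{12}^2\le\sum_{t,j}p_j^{-2}(p_j/\underline\pi)^2=2M/\underline\pi^2.$$
The variance formula for a U-statistic of order two bounds the variance by
$$\frac4{n\underline\pi^2}+\frac{4M}{n(n-1)\underline\pi^2}\le9\delta^2.\qquad∎$$

### A.3 Proof of Theorem 2

Fix $x$. Choose $\mathbf v_0,\mathbf v_1\in\mathbb R^2$ with $|\mathbf v_t|=\hat\sigma_t/\hat D$ and $\mathbf v_0\cdot\mathbf v_1=-\tilde\rho|\mathbf v_0||\mathbf v_1|$. Then $\mathbf v=\mathbf v_0+\mathbf v_1$ is a unit vector, and
$$\lambda_t=\mathbf v\cdot\mathbf v_t,\qquad D/\hat D=|r_0\mathbf v_0+r_1\mathbf v_1|,\qquad \sum_t\lambda_t^2\le\sum_t|\mathbf v_t|^2\le\omega. \tag{6}$$
The last inequality holds because $\hat D^2\ge(1-\tilde\rho_+)(\hat\sigma_0^2+\hat\sigma_1^2)$.

Given $X=x$, the variable $(\Delta-\hat\tau)/\hat D$ is normal. Its mean is $|\mathbf v_1|r_1\nu_1-|\mathbf v_0|r_0\nu_0$, and its standard deviation is at most $D/\hat D$. Apply Lemma A.1 with $\mathbf y=\sum_t(r_t-1)\mathbf v_t$, followed by Cauchy–Schwarz. The conditional error probability $H_x(q)$ then satisfies
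$$H_x(q)\le2\Phi(-q)+2q\varphi(q)\sum_t\lambda_t(r_t-1)+\frac{1.2\,\omega}{q^2}\sum_t\big\{(r_t-1)^2+r_t^2\nu_t^2\big\}. \tag{7}$$
The right side bounds a probability for every choice of $r_t$ and $\nu_t$, so it is always nonnegative.

We claim that
$$\begin{aligned}H_x(q)\le{}&2\Phi(-q)+2q\varphi(q)\sum_t\lambda_t(\bar r_t-1)+\frac{1.2\,\omega}{q^2}\sum_t\big\{(\bar r_t-1)^2+8.8\kappa_t^2\big\}\\&+\sum_t\big(1.7\theta_t^2+2.2\kappa_t^2\big).\end{aligned} \tag{8}$$
If $r_t\le2$ and $|\nu_t|\le1$ for both $t$, this follows from (7) and Lemma A.2(b). Otherwise the second line is at least 1, by Lemma A.2(a,b). The first line is nonnegative, because it dominates the right side of (7) evaluated at $(\bar r_t,0)$. So (8) holds in both cases.

Let $\ell_t=\mathbb E[\psi_1(R(t))\mid X=x]$. By Lemma A.2(a,c),
$$|\bar r_t-1-\ell_t|\le2\theta_t^2+4\kappa_t^2. \tag{9}$$
By (5), (6) and $\omega\ge1$, we also have $2q\varphi(q)|\lambda_t|\le\omega/q^2$. Substitute these bounds and Lemma A.2(a) into (8). The coefficient of $\omega\theta_t^2/q^2$ is at most $2+2.88\le5$, and that of $\omega\kappa_t^2/q^2$ is at most $4+10.56\le15$. Hence
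$$H_x(q)\le2\Phi(-q)+2q\varphi(q)\sum_t\lambda_t\ell_t+K(q)\sum_t(\theta_t^2+3\kappa_t^2).$$
Ignorability gives $L=\sum_t\mathbb E[\lambda_t\ell_t]$, so integrating over $x$ proves the theorem. ∎

### A.4 Proof of Theorem 3

We have $\mathbb E[\operatorname{sgn}R(t)\mid X]=\kappa_t(X)$. Lemma A.3 and the bias budget therefore give
$$\mathbb E\hat B\le\sum_t\mathbb E\kappa_t^2\le\mathbb E\hat B+2\varepsilon^2.$$
Combine this with Lemma A.2(c), and use $|\psi_1|\le2.7$, $|\psi_2|\le7.1$ and (6). We obtain
$$Q\le\mathbb E\hat Q\le6Q+18\varepsilon^2,\qquad \operatorname{sd}(\hat Q)\le35\delta,\qquad \operatorname{sd}(\hat L)\le2.7\sqrt\omega\,\delta. \tag{10}$$

**Part (a).** If $s_n\ge\alpha$, the interval is $\mathbb R$. Assume $s_n<\alpha$. Given the calibration data, the error probability is $H(\hat q)$, with $H(\infty)=0$.

Theorem 2 holds for every $q$, so it may be applied at $q=\hat q$. For $q\ge z/2$ we have $K(q)\le K(z/2)$ and $2q\varphi(q)\le q^{-2}\le K(z/2)/(5\omega)$. Thus (4) and (10) give
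$$H(\hat q)\le\alpha-s_n+K(z/2)\Big\{\frac{(L-\hat L)_+}{5\omega}+(\mathbb E\hat Q-\hat Q)_+\Big\}.$$
This also holds when $\hat q=\infty$, since the right side is positive. By (10), the expression in braces has expectation at most $(0.27+17.5)\delta\le18\delta$. Therefore $\mathbb EH(\hat q)\le\alpha$.

**Part (b).** Choose $c$ so small that $\omega\eta\le c$ implies $s_n\le\alpha/4$. By (10), $\|\hat Q\|_2\le C(Q+\eta)$. Hence the event $\mathcal A=\{\hat Q\le\alpha/8\}$ fails with probability at most $C(Q+\eta)^2$.

Put $\Xi=\hat L^2+\omega\hat Q_++s_n$. We claim that
$$\hat q\le z(1+\hat L)+C\,\Xi\quad\text{on }\mathcal A. \tag{11}$$
Let $C_1=(4z^2+2z+2+20/z^2)/(2\varphi(z))$.

Suppose first that $\sqrt\Xi\le\min(1/4,z/C_1)$, and take $q=z(1+\hat L)+C_1\Xi$. Then $|q-z|\le2z\sqrt\Xi\le z/2$. The second derivative of $2\Phi(-q)$ and the first derivative of $2q\varphi(q)$ are at most 1 in absolute value. So
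$$2\Phi(-q)+2q\varphi(q)\hat L\le\alpha-2\varphi(z)C_1\Xi+(4z^2+2z)\Xi.$$
Also $K(q)\hat Q_++s_n\le(2+20/z^2)\Xi$. By the choice of $C_1$, this $q$ satisfies (4), and (11) follows.

Otherwise $\Xi$ exceeds a positive constant depending only on $\alpha$. Take
$$q=\max\Big\{\Phi^{-1}(1-\alpha/8),\ 2\sqrt{(|\hat L|+5\omega\hat Q_+)/\alpha}\Big\}.$$
On $\mathcal A$, each of $2\Phi(-q)$, $(|\hat L|+5\omega\hat Q_+)/q^2$, $2\hat Q_+$ and $s_n$ is at most $\alpha/4$. So (4) holds. Moreover, $q-z(1+\hat L)\le C(1+\Xi)\le C'\Xi$. This proves (11).

We now compare $L$ with the oracle. If $r_0,r_1\le2$, then (6) gives $1+\sum_t\lambda_t(\bar r_t-1)\le D/\hat D$. If not, the left side is at most $1+\sqrt{2\omega}\le3\omega\le5.1\,\omega\sum_t\theta_t^2$. Using (9), we get
$$1+L\le\mathbb E[D/\hat D]+8\omega Q.$$
The length bound therefore holds on $\mathcal A$ with $\zeta=8z\omega Q+z|\hat L-L|+C\Xi$.

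It remains to bound $\zeta$. By (6) and Lemma A.2(c), $L^2\le\omega\sum_t\mathbb E\ell_t^2\le11\omega Q$. Since $\hat L$ averages i.i.d. terms bounded by $C\sqrt\omega$, we have $\|(\hat L-L)^2\|_2\le C\omega/n$. Together with (10), these give $\|\Xi\|_2+\|\zeta\|_2\le C\omega(Q+\eta)$.

**Part (c).** The preceding bounds show that $\mathbb P(\mathcal A)\to1$ and that $\Xi$ and $\hat L$ tend to 0 in probability. By (11), $\hat q\le z+o_P(1)$. By (4), $2\Phi(-\hat q)\le\alpha+|\hat L|$. Hence $\hat q\to z$ in probability.

Outside the event $\{\max_tr_t(X)>2\}$, which has probability at most $1.7Q$, (6) and Lemma A.2(a) give $|D/\hat D-1|^2\le2.4\,\omega\sum_t\theta_t^2$. Thus $D(X)/\hat D(X)\to1$ in probability. ∎

### A.5 Proof of Theorem 4

**Upper bound.** Let $C_0=\max(1,1/c)$, with $c$ from Theorem 3(b). Validity follows from Theorem 3(a). If $C_0\eta>1$, the bound follows from $\mathcal E\le1$.

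Otherwise $\omega\eta\le c$ and
$$\hat D^2=2/\omega=2\max(1-\rho,C_0\eta)\ge1-\rho+\eta.$$
Under $P^*$ we have $Q=0$ and $D=\hat D\le\sqrt2$. Also $\hat D-D_*\le(\hat D^2-D_*^2)/\hat D\le2C_0\eta/\hat D$. Theorem 3(b) now gives
$$\mathcal E\le z(\hat D-D_*)+\hat D\|\zeta\|_2+C\eta\le C'\eta/\hat D.$$

**Lower bound.** Fix a valid procedure, and regard its random seed as part of the data.

*Step 1: hiding a variable in $X$.* Suppose $\mu_t$ and $\sigma_t$ are functions of a real argument $G$, and $\mathbb E\kappa_t^2\le\varepsilon^2$ when $G\sim N(0,1)$. We claim that the procedure also has coverage at least $1-\alpha$ when each unit has its own unobserved $G\sim N(0,1)$, independent of $(X,T)$.

To see this, draw independent uniform variables $U_0,\dots,U_{N-1}$ and set
$$G(x)=\Phi^{-1}\big((Nx+U_{\lfloor Nx\rfloor})\bmod1\big),$$
with $G(x)=0$ on the null set where this is infinite. For each fixed value of the $U_k$, the variable $G(X)$ is standard normal, so the resulting law belongs to $\mathcal P$.

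Now average over the $U_k$. Given $n+1$ covariates in distinct intervals $[k/N,(k+1)/N)$, their values of $G$ are i.i.d. standard normal. The intervals fail to be distinct with probability at most $(n+1)^2/N$. Letting $N\to\infty$ proves the claim.

*Step 2: three alternatives.* Put $c_0=\min\{1/18,z\varphi(z)/12\}$ and
$$\gamma=c_0\max\big\{\varepsilon^2,\ n^{-1/2},\ \min(1,\sqrt M/n)\big\},\qquad V=D_*^2+\gamma/2\le3.$$
Then $c_0\bar\eta/3\le\gamma\le c_0\bar\eta$. We construct a joint law $\bar P$ of the data and the test unit under which the procedure has coverage at least $1-\alpha$. We also construct an event $\mathcal G$, determined by the data, with two properties.

- **(A)** $\bar P(\mathcal G^c)\le\gamma^2$ and $\mathbb E^*[\Lambda^2\mathbf 1_{\mathcal G}]\le2$, where $\Lambda$ is the likelihood ratio of the data under $\bar P$ and $P^*$.
- **(B)** The test covariate $X$ is uniform and independent of the data. On $\mathcal G$, the law of $\Delta$ given $X$ and the data is normal with variance at least $V$.

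The construction depends on which term attains the maximum in $\gamma$.

*Case 1: $\gamma=c_0\varepsilon^2$.* Use Step 1 with
$$\mu_1=-\mu_0=\sqrt\gamma\,G,\qquad \sigma_0^2=\sigma_1^2=1-\gamma. \tag{12}$$
This is allowed because $\mathbb E\kappa_t^2\le\gamma/(1-\gamma)\le\varepsilon^2$. The data have exactly their law under $P^*$. The effect $\Delta$ is centered normal with variance $(1-\gamma)D_*^2+4\gamma$, which is at least $V$ because $D_*^2\le2$. Take $\mathcal G$ to be the sure event.

*Case 2: $\gamma=c_0n^{-1/2}$.* Use Step 1 with
$$\mu_0=\mu_1=0,\qquad \sigma_1=1+\sqrt\gamma\operatorname{sgn}G,\qquad \sigma_0=1-\sqrt\gamma\operatorname{sgn}G.$$
Here $\kappa_t=0$. For either sign of $G$, the effect is again centered normal with variance $(1-\gamma)D_*^2+4\gamma$.

An observed outcome is $N(0,1+a)$, where $a=\gamma\pm2\sqrt\gamma$ with equal probabilities. Thus $\mathbb Ea=\gamma$ and $a^2\le9\gamma\le1/2$. If $\varphi_v$ denotes the $N(0,v)$ density, then
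$$\int\frac{\varphi_{1+a}\,\varphi_{1+a'}}{\varphi}=(1-aa')^{-1/2},\qquad |a|,|a'|<1. \tag{13}$$
The power series of $(1-y)^{-1/2}$ has coefficients in $[0,1]$. So the likelihood ratio of one observation has second moment at most
$$\sum_{k\ge0}(\mathbb Ea^k)^2\le1+\gamma^2+\sum_{k\ge2}(9\gamma)^k\le1+163\gamma^2.$$
Hence $\mathbb E^*\Lambda^2\le e^{163c_0^2}\le2$. Again take $\mathcal G$ to be the sure event.

*Case 3: $\gamma=c_0\min(1,\sqrt M/n)$.* Draw i.i.d. standard normal variables $G_1,\dots,G_M$, and use (12) with $G=G_{S(x)}$. Every realization belongs to $\mathcal P$, because $\kappa_t$ is constant on strata. Let $\bar P$ be the mixture.

Let $n_j$ be the number of calibration units in stratum $j$. Put $J=\sum_jn_j(n_j-1)$ and $\mathcal G=\{J\le1/(4\gamma^2)\}$. The indicators $\mathbf 1\{S_i=S_{i'}\}$, $i<i'$, are pairwise independent. Therefore $\mathbb EJ\le n^2/M\le c_0^2/\gamma^2$ and $\operatorname{Var}J\le2c_0^2/\gamma^2$. Chebyshev's inequality gives $\bar P(\mathcal G^c)\le128c_0^2\gamma^2\le\gamma^2$.

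Given the covariates and treatments, the signed outcomes $(2T_i-1)Y_i$ are centered Gaussian and independent across strata. In a nonempty stratum, their covariance matrix has one eigenvalue $1+(n_j-1)\gamma$ and $n_j-1$ eigenvalues $1-\gamma$. Write all these eigenvalues as $1+a_k$. On $\mathcal G$ we have $\sum_ka_k^2=\gamma^2J\le1/4$. By (13), the conditional second moment of $\Lambda$ is
$$\prod_k(1-a_k^2)^{-1/2}\le(3/4)^{-1/2}\le2.$$
This proves (A).

On $\mathcal G$ we also have $(n_j-1)\gamma\le1/2$. The posterior of $G_j$ is normal with variance $(1-\gamma)/(1+(n_j-1)\gamma)\ge17/27$. So the conditional law of $\Delta$ is normal with variance at least $(1-\gamma)D_*^2+\frac{68}{27}\gamma\ge V$. This proves (B).

*Step 3: from coverage to length.* A normal law with variance at least $V$ gives mass at most $g(w/\sqrt V)$ to any set of measure $2w$. By (B) and concavity of $g$ on $[0,\infty)$, the coverage given the data is at most $g(W/\sqrt V)$ on $\mathcal G$. Since $g$ is 1-Lipschitz, $g\le1$ and $\sqrt V\le2$,
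$$g(W/\sqrt V)\le g(zD_*/\sqrt V)+\frac2{\sqrt V}\min\{1,(W-zD_*)_+\}.$$
Take expectations under $\bar P$, and apply (A) and Cauchy–Schwarz:
$$1-\alpha\le g(zD_*/\sqrt V)+\frac{2\sqrt2}{\sqrt V}\,\mathcal E+\gamma^2.$$
Concavity of $g$ and $1-D_*/\sqrt V\ge\gamma/(4V)$ give
$$g(zD_*/\sqrt V)\le1-\alpha-\frac{z\varphi(z)\gamma}{2V}.$$
By the choice of $c_0$, we have $\gamma^2\le z\varphi(z)\gamma/(4V)$. Therefore
$$\mathcal E\ge\frac{z\varphi(z)}{8\sqrt2}\,\frac\gamma{\sqrt V}.$$
The lower bound follows from $\gamma\ge c_0\bar\eta/3$ and $V\le2(1-\rho+\bar\eta)$.

**The case $\varepsilon=1$.** Since $|\kappa_t|\le1$, Step 1 applies to (12) for every $\gamma\in(0,1)$. The data have their law under $P^*$, and $\Delta$ has variance $V_\gamma=(1-\gamma)D_*^2+4\gamma$. Jensen's inequality gives $1-\alpha\le g(\mathbb E^*W/\sqrt{V_\gamma})$, that is, $\mathbb E^*W\ge z\sqrt{V_\gamma}$. Let $\gamma\uparrow1$. ∎

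### A.6 Proof of Theorem 5

The map $u\mapsto\chi_t(x,u)+u$ is a distribution function on $[0,1]$. If $\chi_t(x,u_0)>h$, then $u_0+h<1$ and $\chi_t(x,u_0+y)\ge h-y$ for $0\le y\le h$. Hence $\int_0^1\chi_t(x,u)^2du\ge h^3/3$. The same bound holds if $\chi_t(x,u_0)<-h$, by looking to the left of $u_0$.

Now $F_t(y\mid x)-\hat F_t(y\mid x)=\chi_t(x,\hat F_t(y\mid x))$. By Markov's inequality, the set
$$\mathcal B=\Big\{x:\max_t\sup_y|F_t(y\mid x)-\hat F_t(y\mid x)|>h\Big\}$$
has probability at most $3Q^\circ/h^3$.

If two distribution functions $F$ and $G$ differ by at most $h$, then $F^{-1}(v)\le G^{-1}(v+h)$ for every real $v$. For $x\notin\mathcal B$, suppressing $x$, it follows that
$$\Delta\le\hat F_1^{-1}(V_1+h)-\hat F_0^{-1}(V_0-h)\le F_1^{-1}(V_1+2h)-F_0^{-1}(V_0-2h).$$
The second inequality gives the comparison with $U_F$. The first shows that, given the calibration data, the error probability is at most $\hat\alpha+3Q^\circ/h^3$ when $\hat\alpha>0$. It is 0 when $\hat\alpha\le0$.

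Apply Lemma A.3 for each $u$ and use Minkowski's inequality. This gives
$$0\le\mathbb E\hat B^\circ\le Q^\circ\le\mathbb E\hat B^\circ+2\varepsilon^2,\qquad \operatorname{sd}(\hat B^\circ)\le3\delta.$$
In particular $\mathbb E\hat B_+^\circ\le Q^\circ+1.5\delta$, which gives the bound on $\mathbb E(\alpha-\hat\alpha)$.

If $6\delta/h^3\ge\alpha$, the upper limit is always infinite and coverage holds. Otherwise, for either sign of $\hat\alpha$, the conditional error probability is at most
$$\alpha-6\delta/h^3+3h^{-3}(\mathbb E\hat B^\circ-\hat B^\circ)_+.$$
Its expectation is at most $\alpha-6\delta/h^3+4.5\delta/h^3\le\alpha$. ∎
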